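# A Short Proof of the Error Bounds for Nearest Neighbor Pricing of Bermudan Options

Claude

*Autonomous unpublished manuscript*

A Bermudan option can be priced by estimating its continuation values from $M$ simulated paths with a nearest neighbor average of bandwidth $h$, and then running the resulting exercise rule on $N$ fresh paths. For $h$ of order $M^{-1/(4+d)}$ in dimension $d$, Agarwal and Juneja obtained Gaussian tails for the continuation value estimates, a bias of $O(h^4)$ and a variance of $O(1/N+h^8)$. We give a short, self-contained proof of these bounds for any number of exercise dates. It consists of one backward induction and one second moment estimate. As in the original, we assume bounded payoffs, smooth continuation values, regular densities bounded below on a compact state space, and a margin condition. The original density assumption cannot hold as printed, and its effect is to make every averaging window a full cube. We use a weaker condition on the windows that can be satisfied, and show that the bias bound is false if this condition is dropped.

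*Keywords*: Bermudan option; nearest neighbor estimation; margin condition; sub-Gaussian norm.

Subject Classification: 65C05, 60G40, 62G08

## 1. Introduction

The holder of a Bermudan option may exercise it once, on any one of the dates $0,1,\dots,T$. Suppose that under the pricing measure the underlying is a Markov chain $X$ in $\mathbb R^d$ started at $x_0$, and that exercise at date $l$ pays the discounted amount $g_l(X_l)\ge0$. The price $V_0=V_0(x_0)$ is determined by

$$
C_T=0,\qquad V_l=\max(g_l,C_l),\qquad C_l(x)=\mathbb E[V_{l+1}(X_{l+1})\mid X_l=x]\quad(l<T).\tag{1}
$$

It is optimal to stop at the first date $\tau^*$ at which the payoff is at least the continuation value $C_l$.

Carriere [1996], Longstaff and Schwartz [2001] and Tsitsiklis and Van Roy [2001] estimated $C_l$ by regression on simulated paths. Belomestny [2011] showed that the loss from exercising according to such estimates can be of smaller order than their error. He adapted the margin condition used in classification by Mammen and Tsybakov [1999] and Audibert and Tsybakov [2007]. For local polynomial estimates he proved error bounds in the supremum norm, which carry a logarithmic factor. A logarithm also appears in the bounds of Zhao and Lai [2023] for nearest neighbor $Q$-learning. Belomestny *et al.* [2013] and Hu *et al.* [2021] pass from tail bounds to the expected loss through a dyadic decomposition.

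Agarwal and Juneja [2015], cited below as AJ, studied the nearest neighbor estimator. Their main results are a tail bound, a bias bound, a covariance bound and a variance bound, all free of logarithms (their Propositions 1–3 and Lemma 3). They write out the tail bound at date $T-1$, refer to Belomestny [2011] for the bias, and treat the covariance for $T=2$ by a double dyadic decomposition. Dates before $T-1$ present a further difficulty. The quantities being averaged are then computed from the same $M$ paths, so they are dependent. We know of no other proof of these bounds.

We collect the four results in Theorem 1, under the assumptions of Sec. 2. Our contributions are:

1. A single induction that proves the tail bound at all dates. It handles the dependence by allowing a few paths to be frozen at arbitrary values, and needs no union bound, covering argument or exceptional event.
2. A single second moment bound for the loss of the estimated rule. The bias, covariance and variance bounds all follow from it, with no dyadic decomposition.
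3. An example showing that the bias bound needs a condition at the boundary of the state space.

Several ingredients are borrowed. The bound of the loss by wrong decisions is that of Belomestny [2011]. Comparison with a kernel-smoothed dynamic program is familiar from Ormoneit and Sen [2002]. Comparing a random denominator with its mean is classical (see Doukhan and Lang [2009]). Freezing paths is a relative of the leave-one-out arguments used, for instance, by Agarwal *et al.* [2020]. Splitting the variance by conditioning on the first set of paths is standard (see Alfonsi *et al.* [2026]). What we believe to be new is the induction in Lemma 1 and the resulting short route to the theorem.

Section 2 states the results, Sec. 3 applies them to a computational budget, and Sec. 4 gives two examples. Section 5 concludes. The proofs are in Appendix A.

## 2. Error Bounds for the Nearest Neighbor Method

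Throughout, $|\cdot|$ is the maximum norm and the payoffs are measurable with $0\le g_l\le B$ for some $B>0$. The state $X_l$ lies in $\mathcal A_l$, where $\mathcal A_0=\{x_0\}$ and $\mathcal A_l$ is a fixed Borel set $\mathcal A$ for $l\ge1$. We write $\Delta_l=|C_l-g_l|$.

**Assumption 1.** There are constants $K_l$ such that $\mathbb P(\Delta_l(X_l)\le t)\le K_lt$ for all $t>0$ and $0\le l<T$. We put $K=\sum_{l<T}K_l$.

**Assumption 2.** The set $\mathcal A$ is compact. For $1\le l<T$, $X_l$ has a density $f_l$ that is Lipschitz on $\mathcal A$ and at least $c_0>0$ there, and $C_l$ agrees on $\mathcal A$ with a twice continuously differentiable function on $\mathbb R^d$.

**Assumption 3.** There are $\kappa,L,h_0>0$ such that for $0<h\le h_0$, $x\in\mathcal A$ and $1\le l<T$, the window $W=\{y\in\mathcal A:|y-x|<h\}$ satisfies

$$
\operatorname{vol}(W)\ge\kappa h^d,\qquad \Big|\int_W\nabla C_l(x)\cdot(y-x)\,dy\Big|\le Lh^2\operatorname{vol}(W).\tag{2}
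$$

**Remark 1.** Assumption 1 is Assumption 4 of AJ, and Assumption 2 is contained in their Assumptions 1–3 and 5. Bounded payoffs are a hypothesis of their Proposition 1, on which their other bounds depend.

AJ ask for $f_l\ge c_0$ on all of $\mathbb R^d$, which no probability density satisfies. Their proofs accordingly treat every window as a full cube. For a full cube, (2) holds with $\kappa=2^d$, and the integral vanishes by symmetry. Assumption 3 is therefore weaker than the property they use.

It can also be met. Let $\mathcal A$ be a box, and let $\partial_iC_l$ vanish on the faces normal to the $i$th axis, as it does for Brownian motion reflected in the box. The mean of $y_i-x_i$ over $W$ is zero unless $x$ is within $h$ of such a face. In that case this mean and $\partial_iC_l(x)$ are both $O(h)$, which gives (2). Example 2 shows that Assumption 3 cannot be omitted.

### 2.1. *Lower biased estimator*

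Phase 1 uses independent copies $X^{(1)},\dots,X^{(M)}$ of $X$. Put $\hat C_T=0$ and $\hat V_l=\max(g_l,\hat C_l)$, where for $l<T$

$$
\hat C_l(x)=\frac{\sum_{k=1}^M\hat V_{l+1}(X^{(k)}_{l+1})\,1_{\{|X^{(k)}_l-x|<h\}}}{\sum_{k=1}^M1_{\{|X^{(k)}_l-x|<h\}}},\qquad \frac00:=0.\tag{3}
$$

On a path $Z$, the estimated rule stops at $\hat\tau=\min\{l\ge0:g_l(Z_l)\ge\hat C_l(Z_l)\}$. Phase 2 applies this rule to $N$ further independent copies of $X$. We denote the payoffs received by $Y_1,\dots,Y_N$, and the price estimator is $\hat v=N^{-1}\sum_iY_i$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $h=O(M^{-1/(4+d)})$ as $M\to\infty$. Put $\alpha_M=Mh^d$. There is a constant $c$ such that the following hold for all large $M$ and all $N\ge1$.*

(a) *For $0\le l<T$, $x\in\mathcal A_l$ and $\epsilon>0$,*
$$\mathbb P\big(|\hat C_l(x)-C_l(x)|\ge\epsilon\,\alpha_M^{-1/2}\big)\le2e^{-\epsilon^2/c}.$$

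(b) $0\le V_0-\mathbb E[\hat v]\le3cK\alpha_M^{-1}$.

(c) $0\le\operatorname{Cov}(Y_i,Y_j)\le8c^2K^2\alpha_M^{-2}$ *for $i\ne j$.*

(d) $\operatorname{Var}(\hat v)\le\mathbb E[(\hat v-V_0)^2]\le B^2/(4N)+8c^2K^2\alpha_M^{-2}$.

*In particular, if $h$ is of exact order $M^{-1/(4+d)}$, then the bias is $O(Kh^4)$, the covariance is $O(h^8)$, and the variance and mean square error (MSE) are $O(1/N+h^8)$.*

**Remark 2.** Parts (a)–(d) are Proposition 1, Proposition 2, Lemma 3 and Proposition 3 of AJ. The statements differ in three details.

- AJ print (a) without the factor 2, although their proof takes $\epsilon$ large. For $\epsilon^2\ge2c\log2$ our bound is at most $e^{-\epsilon^2/(2c)}$, which has their form. For small $\epsilon$ a factor is needed. Indeed, if $g_T$ is an indicator and $C_{T-1}(x)$ is irrational, then $\hat C_{T-1}(x)$ takes finitely many rational values, so the probability equals 1 for small $\epsilon$.
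- AJ write only $h=O(M^{-1/(4+d)})$, but they also use $\alpha_M^{-1}=O(h^4)$ when passing to powers of $h$. This is the exact order case above.
- The rule of AJ never stops at date 0. For that rule the same bounds hold with $C_0(x_0)$ in place of $V_0$, as noted in the proof of Proposition 2. The two numbers agree unless immediate exercise is strictly optimal.

#### 2.1.1. *Asymptotic bias*

The geometry enters the proof only through the smallest probability of a window and the largest averaging error:

$$
p=\inf\,\mathbb P(|X_l-x|<h),\qquad b=\sup\,\big|\mathbb E[C_l(X_l)\mid |X_l-x|<h]-C_l(x)\big|.
$$

Both range over $0\le l<T$ and $x\in\mathcal A_l$.

Lemma 1 and Propositions 1–3 below are finite sample statements. They assume $p>0$ and $M>T$, and do not use Assumptions 2 and 3. Put

$$
n=(M-T)p,\qquad s=T\Big(\frac{5B}{\sqrt n}+2b\Big).\tag{4}
$$

We compare (3) with its deterministic counterpart

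$$
\bar C_T=0,\qquad\bar V_l=\max(g_l,\bar C_l),\qquad\bar C_l(x)=\mathbb E[\bar V_{l+1}(X_{l+1})\mid|X_l-x|<h].\tag{5}
$$

All the functions in (1), (3) and (5) take values in $[0,B]$. Errors are measured in the sub-Gaussian norm

$$
\|\xi\|=\inf\{r>0:\mathbb E[\psi(\xi/r)]\le1\},\qquad\psi(t)=e^{t^2}-1.
$$

The following lemma is the central step.

**Lemma 1.** *For $0\le l<T$ and $x\in\mathcal A_l$, we have $\|\hat C_l(x)-\bar C_l(x)\|\le5BT/\sqrt n$.*

Adding the deterministic error gives the tail bound.

**Proposition 1.** *For $0\le l<T$, $x\in\mathcal A_l$ and $t\ge0$,*
$$\mathbb P(|\hat C_l(x)-C_l(x)|\ge t)\le2e^{-t^2/s^2}.$$

Let $\mathcal G$ be the $\sigma$-algebra generated by the Phase 1 paths. The loss of the estimated rule is the random variable

$$R=V_0-\mathbb E[Y_1\mid\mathcal G].$$

Its mean is the bias of $\hat v$. We bound its second moment, which will control the covariance as well.

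**Proposition 2.** *Under Assumption 1, $R\ge0$ and $\mathbb E[R^2]\le8K^2s^4$. Hence $0\le V_0-\mathbb E[\hat v]\le3Ks^2$.*

Smoothness is needed only to find the size of $s$.

**Lemma 2.** *Under Assumptions 2 and 3, $1/p=O(h^{-d})$ and $b=O(h^2)$ as $h\to0$.*

#### 2.1.2. *Asymptotic variance*

The Phase 2 payoffs are correlated only through $R$, so no further estimate is required.

**Proposition 3.** *For $i\ne j$, $\operatorname{Cov}(Y_i,Y_j)=\operatorname{Var}(R)$. Moreover,*
$$\mathbb E[(\hat v-V_0)^2]\le\frac{\operatorname{Var}(Y_1)}N+\mathbb E[R^2]\le\frac{B^2}{4N}+\mathbb E[R^2].$$

**Remark 3.** If $\hat\tau\ne\tau^*$ on a Phase 2 path $Z$, then $\Delta_l(Z_l)\le|\hat C_l(Z_l)-C_l(Z_l)|$ at the earlier of the two dates. Proposition 1 therefore gives
$$\mathbb P(\hat\tau\neq\tau^*)\le2\sum_{l<T}\mathbb E\big[e^{-\Delta_l(X_l)^2/s^2}\big].$$
Under Assumption 1 this tends to zero with $s$. So when $\alpha_M\to\infty$, the constant $B^2/4$ in Theorem 1(d) may be replaced by $\operatorname{Var}(g_{\tau^*}(X_{\tau^*}))+o(1)$. The finer expansion of $\operatorname{Var}(Y_1)$ in the auxiliary Lemma 4 of AJ is neither needed nor claimed here.

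## 3. Allocation of Computational Budget

In the cost model of AJ, one evaluation of (3) costs of order $M^\beta$ with $0\le\beta\le1$. The total cost $\Gamma$ is then of order $M^{1+\beta}+NM^\beta$.

Under Assumptions 1–3, take $h=M^{-1/(4+d)}$ and $N=\lceil M^{8/(4+d)}\rceil$. By Theorem 1(d) the MSE is $O(M^{-8/(4+d)})$, while $\Gamma$ is of order $M^{\beta+\max(1,\,8/(4+d))}$. Thus

$$
\mathrm{MSE}=\begin{cases}O\big(\Gamma^{-8/(8+\beta(4+d))}\big),&d\le4,\\[2pt] O\big(\Gamma^{-8/((1+\beta)(4+d))}\big),&d\ge4.\end{cases}
$$

These are the MSE rates in Table 1 of AJ. We obtain them as upper bounds, and make no claim about the lower bounds sketched in their Remark 2.

## 4. Examples

In both examples $d=1$, $T=2$, $\mathcal A=[0,1]$, $g_0=0$, and $X_1$ is uniform on $\mathcal A$. The transition densities below make $X_2$ uniform too.

**Example 1 (the assumptions are consistent).** Given $X_1=x$, let $X_2$ have density $1+\cos(\pi x)\cos(\pi y)$. Let $g_1=1$ and $g_2(y)=1+\cos(\pi y)$. Then $C_1(x)=1+\frac12\cos(\pi x)$, whose derivative vanishes at both endpoints. Also $\Delta_1(x)\ge|x-\frac12|$ and $\Delta_0(x_0)\ge1$. Assumptions 1–3 all hold.

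**Example 2 (Assumption 3 cannot be dropped).** Given $X_1=x$, let $X_2$ have density $1+(2x-1)(2y-1)$. Let $g_1(x)=(1+2x)/3$ and $g_2(y)=y$. Then $C_1(x)=(1+x)/3$, $\Delta_1(x)=x/3$ and $\Delta_0(x_0)=2/3$. Assumptions 1 and 2 hold, and it is always optimal to stop at date 1.

Take $h=M^{-1/5}$ with $M$ large. For $0\le x\le h/6$ the window is $[0,x+h)$, so

$$\bar C_1(x)-g_1(x)=\frac{h-3x}{6}\ge\frac h{12}.$$

Here $p=h$, and Lemma 1 gives $\|\hat C_1(x)-\bar C_1(x)\|=O(h^2)$ uniformly in $x$. For large $M$, the estimated rule therefore continues at each such $x$ with probability at least $1/2$, at a cost of $x/3$. It never stops at date 0, because $\hat C_0(x_0)\ge1/3$. Consequently

$$V_0-\mathbb E[\hat v]\ge\frac12\int_0^{h/6}\frac x3\,dx=\frac{h^2}{432}.$$

The $O(h^4)$ bound is thus false if the density assumptions of AJ are merely restricted to $\mathcal A$.

## 5. Conclusions and Directions for Further Research

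For bounded payoffs and under Assumptions 1–3, the error bounds for the lower biased estimator follow from a pointwise induction and a second moment estimate. The upper biased estimator of AJ is a separate construction and has not been considered here.

The proof uses a uniform lower bound on the probability of a window. Like the hypotheses of AJ, this excludes geometric Brownian motion on its full state space. It would be useful to have a version of Lemma 1 whose bound depends on the state, so that such models can be treated without truncation.

## Appendix A

We use two classical tail inequalities.

**Theorem A.1 (Hoeffding [1963]; Mitzenmacher and Upfal [2005], Theorem 4.5).** *Let $t>0$.*

(i) *If $S$ is a sum of $m\geq1$ independent centered variables, each with values in an interval of length $B$, then $\mathbb P(|S|\ge t)\le2e^{-2t^2/(mB^2)}$.*

(ii) *If $m$ is binomial with mean $\nu>0$, then $\mathbb P(m\le(1-t)\nu)\le e^{-t^2\nu/2}$.*

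On bounded random variables, $\|\cdot\|$ is a norm and is monotone in $|\xi|$ (Vershynin [2018], Sec. 2.5). It satisfies $\|1\|=(\log2)^{-1/2}<5/4$. For $r>0$, the inequality $\|\xi\|\le r$ is equivalent to $\mathbb E[\psi(\xi/r)]\le1$. By Markov's inequality it implies $\mathbb P(|\xi|\ge t)\le2e^{-t^2/r^2}$. Conversely,

$$
\mathbb P(|\xi|\ge t)\le2e^{-t^2/v}\ \text{ for all }t>0\quad\Longrightarrow\quad\|\xi\|\le\sqrt{3v},\tag{A.1}
$$

because $\mathbb E[\psi(\xi/\sqrt{3v})]=\int_0^\infty e^w\,\mathbb P(\xi^2\ge3vw)\,dw\le\int_0^\infty2e^{-2w}dw=1$.

**Proof of Lemma 1.** Put $u_l=\hat C_l-\bar C_l$ and $\rho=5B/\sqrt n$. Since $|u_l|\le B$, the lemma is immediate if $n<T^2$. Assume therefore that $n\ge T^2$.

Call a Phase 1 path *frozen* if it has been replaced by a fixed element of $\mathcal A_0\times\dots\times\mathcal A_T$. The other paths are *free*, and remain independent copies of $X$. We prove the following by backward induction on $l$.

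> Whenever at most $l$ paths are frozen, at any values, $\|u_l(x)\|\le(T-l)\rho$ for every $x\in\mathcal A_l$.

This holds for $l=T$ because $u_T=0$. Now fix $l<T$, the frozen paths and $x$. Let $I$ be the set of free indices $k$ with $|X_l^{(k)}-x|<h$. Its size $m$ is binomial with mean $\nu\ge n$. Define

$$
D=\max(m,\nu),\qquad S=\sum_{k\in I}\big(\bar V_{l+1}(X^{(k)}_{l+1})-\bar C_l(x)\big),\qquad U_k=|u_{l+1}(X^{(k)}_{l+1})|.
$$

Subtract $\bar C_l(x)$ from (3) and multiply by the denominator, which is at least $m$. Each frozen path contributes at most $B$ in absolute value, and $|\hat V_{l+1}-\bar V_{l+1}|\le|u_{l+1}|$. Hence

$$m|u_l(x)|\le|S|+lB+\sum_{k\in I}U_k,$$

which is also true when $m=0$. Add the inequality $(\nu-m)^+|u_l(x)|\le B(\nu-m)^+$ and divide by $D=m+(\nu-m)^+$. As $D\ge\nu$, we get

$$
|u_l(x)|\le\frac{|S|}D+\frac{B(\nu-m)^+}{\nu}+\frac{lB}{\nu}+\frac1D\sum_{k\in I}U_k.\tag{A.2}
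$$

*The first three terms.* Given $I$, the summands of $S$ are independent and lie in an interval of length $B$. They are centered by (5). Since $D^2\ge m\nu$, and $S=0$ when $m=0$, Theorem A.1 yields

$$
\mathbb P\big(|S|/D\ge t\big)\le2e^{-2\nu t^2/B^2},\qquad\mathbb P\big((\nu-m)^+/\nu\ge t\big)\le e^{-\nu t^2/2}.
$$

Also $l/\nu\le T/n\le1/\sqrt n$. By (A.1), the norms of the three terms add up to at most

$$\Big(\sqrt{3/2}+\sqrt6+\frac54\Big)\frac B{\sqrt n}\le\rho.$$

*The last term.* It vanishes if $l=T-1$. Otherwise put $r=(T-l-1)\rho$. Conditioning on the whole of a free path $X^{(k)}$ freezes one more path. It also fixes the point $X^{(k)}_{l+1}$ and decides whether $k\in I$. The induction hypothesis therefore gives

$$\mathbb E[\psi(U_k/r)\mid X^{(k)}]\le1.$$

The $m$ weights $1/D$ sum to at most 1, and each is at most $1/\nu$. Since $\psi$ is convex and nonnegative with $\psi(0)=0$,

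$$
\mathbb E\Big[\psi\Big(\frac1{D}\sum_{k\in I}\frac{U_k}r\Big)\Big]\le\frac1\nu\sum_{k\text{ free}}\mathbb E\big[1_{\{k\in I\}}\psi(U_k/r)\big]\le\frac1\nu\sum_{k\text{ free}}\mathbb P(k\in I)=1.
$$

So the last term of (A.2) has norm at most $r$. The triangle inequality gives $\|u_l(x)\|\le(T-l)\rho$, which completes the induction. The lemma is the case with no frozen paths. □

**Proof of Proposition 1.** By the Markov property,
$$\mathbb E[V_{l+1}(X_{l+1})\mid|X_l-x|<h]=\mathbb E[C_l(X_l)\mid|X_l-x|<h].$$
Comparing this with (5) gives
$$\sup_{\mathcal A_l}|\bar C_l-C_l|\le b+\sup_{\mathcal A_{l+1}}|\bar C_{l+1}-C_{l+1}|,$$
so $|\bar C_l-C_l|\le Tb$. Together with Lemma 1 this shows that $\|\hat C_l(x)-C_l(x)\|\le s$, and the tail bound follows. □

**Proof of Proposition 2.** Let $Z$ be a Phase 2 path. By (1), the process $V_l(Z_l)+\sum_{j<l}(V_j-C_j)(Z_j)$ is a martingale. Given $\mathcal G$, $\hat\tau$ is a bounded stopping time for $Z$. Optional stopping gives

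$$
R=\mathbb E\Big[(V_{\hat\tau}-g_{\hat\tau})(Z_{\hat\tau})+\sum_{l<\hat\tau}(V_l-C_l)(Z_l)\,\Big|\,\mathcal G\Big]\ge0.\tag{A.3}
$$

(If stopping at date 0 is barred, the term $l=0$ equals $V_0-C_0(x_0)$. Replacing $V_0$ by $C_0(x_0)$ in the definition of $R$ removes it, and the rest of the argument is unchanged.)

The term belonging to date $T$ is zero. The term belonging to a date $l<T$ is nonzero only if $\hat C_l\le g_l<C_l$ or $C_l<g_l<\hat C_l$ at $Z_l$. In either case it equals $\Delta_l(Z_l)$, and $\Delta_l\le|\hat C_l-C_l|$ at that point. Writing $\mu_l$ for the law of $X_l$, we obtain

$$
R\le\sum_{l<T}\int\Delta_l(x)\,1_{\{|\hat C_l(x)-C_l(x)|\ge\Delta_l(x)\}}\,\mu_l(dx).
$$

Minkowski's integral inequality and Proposition 1 now give

$$
\mathbb E[R^2]^{1/2}\le\sqrt2\sum_{l<T}\int\Delta_l\,e^{-\Delta_l^2/(2s^2)}\,d\mu_l.
$$

For $\delta\ge0$,
$$\delta e^{-\delta^2/(2s^2)}=\delta\int_\delta^\infty\frac t{s^2}e^{-t^2/(2s^2)}dt\le\int_\delta^\infty\frac{t^2}{s^2}e^{-t^2/(2s^2)}dt.$$
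Hence, by Fubini's theorem and Assumption 1,

$$
\int\Delta_l\,e^{-\Delta_l^2/(2s^2)}d\mu_l\le\int_0^\infty K_lt\cdot\frac{t^2}{s^2}e^{-t^2/(2s^2)}dt=2K_ls^2.
$$

Thus $\mathbb E[R^2]\le8K^2s^4$, and $V_0-\mathbb E[\hat v]=\mathbb E[R]\le\sqrt8\,Ks^2\le3Ks^2$. □

**Proof of Proposition 3.** Given $\mathcal G$, the $Y_i$ are independent and identically distributed with mean $V_0-R$. Therefore $\operatorname{Cov}(Y_i,Y_j)=\operatorname{Var}(R)$ for $i\ne j$, and

$$\mathbb E[(\hat v-V_0)^2]=\frac1N\,\mathbb E[\operatorname{Var}(Y_1\mid\mathcal G)]+\mathbb E[R^2].$$

Finally, $\mathbb E[\operatorname{Var}(Y_1\mid\mathcal G)]\le\operatorname{Var}(Y_1)\le B^2/4$, since $0\le Y_1\le B$. □

**Proof of Lemma 2.** At date 0 the window has probability 1 and the averaging error is 0. For $1\le l<T$, we have $\int_Wf_l\ge c_0\operatorname{vol}(W)\ge c_0\kappa h^d$, which bounds $p$.

By Taylor's formula and the Lipschitz property of $f_l$,

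$$(C_l(y)-C_l(x))f_l(y)=f_l(x)\,\nabla C_l(x)\cdot(y-x)+O(h^2),$$

uniformly for $x$ in the compact set $\mathcal A$ and $y\in W$. Since $f_l$ is bounded, (2) shows that the integral of this expression over $W$ is $O(h^2)\operatorname{vol}(W)$. Dividing by $\int_Wf_l\geq c_0\operatorname{vol}(W)$ gives $b=O(h^2)$. □

**Proof of Theorem 1.** The condition on $h$ says that $h^2=O(\alpha_M^{-1/2})$. By Lemma 2 and (4), there is a constant $c$ with $s^2\le c/\alpha_M$ for all large $M$. Part (a) follows from Proposition 1, part (b) from Proposition 2, and parts (c) and (d) from Propositions 2 and 3. If $h$ has exact order $M^{-1/(4+d)}$, then $\alpha_M^{-1}=O(h^4)$, which gives the last assertion. □

## References

Agarwal, A. and Juneja, S. [2015] Nearest neighbor based estimation technique for pricing Bermudan options, *Int. Game Theory Rev.* **17**(1), 1540002.

Agarwal, A., Kakade, S. and Yang, L. F. [2020] Model-based reinforcement learning with a generative model is minimax optimal, *Proc. 33rd Conf. Learning Theory*, PMLR **125**, 67–83.

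Alfonsi, A., Kebaier, A. and Lelong, J. [2026] How can the dual martingale help solving the primal optimal stopping problem?, preprint, arXiv:2602.09950.

Audibert, J.-Y. and Tsybakov, A. B. [2007] Fast learning rates for plug-in classifiers, *Ann. Statist.* **35**(2), 608–633.

Belomestny, D. [2011] Pricing Bermudan options by nonparametric regression: Optimal rates of convergence for lower estimates, *Financ. Stoch.* **15**(4), 655–683.

Belomestny, D., Dickmann, F. and Nagapetyan, T. [2013] Pricing Bermudan options via multi-level approximation methods, arXiv:1303.1334.

Carriere, J. F. [1996] Valuation of the early-exercise price for options using simulations and nonparametric regression, *Insur. Math. Econ.* **19**(1), 19–30.

Doukhan, P. and Lang, G. [2009] Evaluation for moments of a ratio with application to regression estimation, *Bernoulli* **15**(4), 1259–1286.

Hoeffding, W. [1963] Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58**, 13–30.

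Hu, Y., Kallus, N. and Uehara, M. [2021] Fast rates for the regret of offline reinforcement learning, arXiv:2102.00479.

Longstaff, F. A. and Schwartz, E. S. [2001] Valuing American options by simulation: A simple least-squares approach, *Rev. Financ. Stud.* **14**(1), 113–147.

Mammen, E. and Tsybakov, A. B. [1999] Smooth discrimination analysis, *Ann. Statist.* **27**(6), 1808–1829.

Mitzenmacher, M. and Upfal, E. [2005] *Probability and Computing* (Cambridge University Press, Cambridge, UK).

Ormoneit, D. and Sen, Ś. [2002] Kernel-based reinforcement learning, *Mach. Learn.* **49**, 161–178.

Tsitsiklis, J. N. and Van Roy, B. [2001] Regression methods for pricing complex American-style options, *IEEE Trans. Neural Networks* **12**(4), 694–703.

Vershynin, R. [2018] *High-Dimensional Probability* (Cambridge University Press, Cambridge, UK).

Zhao, P. and Lai, L. [2023] Minimax optimal $Q$ learning with nearest neighbors, arXiv:2308.01490.
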